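# Optimal Deterministic Rates of Strong Convergence for Systems of Equilibrium and Fixed Point Problems under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $\Theta\neq\emptyset$ be the set of common solutions of $N$ monotone equilibrium problems, the fixed point problem of a nonexpansive mapping $S$ and the variational inequality of an inverse-strongly monotone mapping $B$ in a Hilbert space. We study how fast the point $z=P_\Theta f(z)$ selected by a contraction $f$ can be approximated in norm. Suppose that an error bound with modulus $\psi$, where $\psi(t)/t$ is nondecreasing, holds on a ball of suitable radius $R$ around $z$, and put $\Lambda=\delta/\psi(\delta^2/R)$. With suitable parameters, Jaiboon's scheme reaches accuracy $O(\delta)$ in $O(\Lambda^2)$ iterations. We give a scheme with growing resolvent parameters that needs only $O(\Lambda)$ resolvents, together with $O(\Lambda^2)$ evaluations of $S$ and $B$. It does not use $\psi$, and it converges strongly even without an error bound. For fixed $N\ge2$ and in infinite dimension, no deterministic method improves either order in the worst case. For a Hölder error bound with exponent $\theta$, the optimal error after $n$ resolvents has order $n^{-\theta/(2-\theta)}$.

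**Keywords :** Nonexpansive mapping; Variational inequality; System of equilibrium problems; Viscosity method; Error bound; Oracle complexity

**2020 Mathematics Subject Classification :** 47H09, 47J20, 47J25, 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $S:C\to C$ is *nonexpansive*, that is, $1$-Lipschitz, and $F(S)$ is its fixed point set. The mapping $f:C\to C$ is a *contraction* with constant $\alpha\in[0,1)$. The mapping $B:C\to H$ is *$\xi$-inverse-strongly monotone* for some $\xi>0$:
$$\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2,\quad\forall x,y\in C.$$
We write $VI(C,B)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. For a bifunction $F:C\times C\to\mathbb R$, we write $EP(F)$ for the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Given bifunctions $F_1,\dots,F_N$, we seek the point
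$$z=P_\Theta f(z),\qquad \Theta:=F(S)\cap\bigcap_{i=1}^NEP(F_i)\cap VI(C,B).\tag{1.1}$$

Building on the hybrid steepest descent method of Yamada [17], Jaiboon [7] considered the scheme
$$\begin{cases}u_n^{(0)}=x_n,\qquad u_n^{(i)}=J^{F_i}_{r_{i,n}}u_n^{(i-1)},\quad i=1,\dots,N,\\ x_{n+1}=\alpha_nP_C\big(Su_n^{(N)}-\lambda_nBSu_n^{(N)}\big)+\beta_nx_n+\gamma_nf(Sx_n),\end{cases}\tag{1.2}$$
where $x_1\in C$ and $J_r^F$ is the resolvent of $F$. Theorem 3.2 of [7] asserts its strong convergence, with no rate, under conditions that include $\lambda_{n+1}-\lambda_n\to0$. As printed, it asks for both $\liminf\alpha_n>0$ and $\alpha_n\to0$. Its proof relies on the former, and tacitly on a positive lower bound for the $r_{i,n}$, and we read the theorem in this way.

Much of the later quantitative theory concerns residuals. For one nonexpansive mapping, Halpern's iteration gives $\|x_n-Sx_n\|=O(1/n)$, which is optimal [11, 13]. For two mappings, Leuştean and Pinto [10] obtained residuals of order $n^{-1/2}$. Such estimates do not control $\|x_n-z\|$, since every point of $\Theta$ has zero residual.

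In 2026, Barros, Guigues, Behling and Santos [2] estimated the norm error. They treat best approximation from an intersection of convex sets in finite dimension. Under a Hölder error bound with exponent $\theta\in(0,1]$, their Halpern-type iterations with the best admissible step sizes satisfy
$$\|x_n-z\|=O\big(n^{-\theta/(4-2\theta)}\big).\tag{1.3}$$
When $\Theta$ is the set of minimizers of a convex function, accelerated penalty methods under Hölder error bounds are available; see Chen et al. [5]. They rest on Nesterov's method for convex functions, which does not cover general monotone bifunctions. For diagonal methods over monotone inclusions, see also [4].

In this paper we determine the order of the deterministic complexity of (1.1) under a general error bound. With $\Lambda=\Lambda(\delta)$ as in Definition 2.6, we prove the following.

1. With suitable parameters, scheme (1.2) reaches accuracy $O(\delta)$ in $O(\Lambda^2)$ iterations. No condition on the differences of consecutive parameters is needed (Theorem 3.2).
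2. A new strongly convergent scheme reaches this accuracy with $O(\Lambda)$ resolvents and $O(\Lambda^2)$ evaluations of $S$ and $B$ (Theorem 3.4). Counted in resolvents or projections, this doubles the exponent in (1.3).
3. For fixed $N\ge2$ and in infinite dimension, both orders are optimal among all deterministic methods. With bounded resolvent parameters, the order $\Lambda^2$ cannot be improved for the resolvents either (Theorem 3.6).

The first item extends (1.3) to the setting of [7] and to general moduli, and its qualitative part is of a known type [1]. The second and third items are the main contribution.

The new scheme is a damped form of Spingarn's method of partial inverses [14]. Using some operators more often than others is the sliding idea of Lan [9]. The lower bounds use resisting oracles [12], the division of a chain into odd and even links as in [15], and a shift along a chain as in [13]. The additional difficulty here is that the hard problems must satisfy a prescribed error bound.

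## 2 Preliminaries

Every bifunction $F$ below satisfies the usual conditions:

(A1) $F(x,x)=0$ on $C$;

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$ for $x,y,w\in C$;

(A4) each function $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [6] *For $r>0$ and $x\in H$, exactly one point $y=J_r^Fx\in C$ satisfies*
$$F(y,w)+\tfrac1r\langle w-y,y-x\rangle\ge0,\quad\forall w\in C.$$
*The fixed point set of $J=J_r^F$ is $EP(F)$, and $J$ is firmly nonexpansive:*
$$\|Jx-Jx'\|^2+\|(x-Jx)-(x'-Jx')\|^2\le\|x-x'\|^2.$$

The next lemma is also standard.

**Lemma 2.2.** *Let $r,s>0$, $x\in H$ and $y=J_r^Fx$. Then*

*(a) $\|y-J_1^Fy\|\le\|x-y\|/r$;*

*(b) $\|x-J_r^Fx\|\le\max\{1,r/s\}\|x-J_s^Fx\|$.*

*For $x\in C$, (b) also holds with $P_C(x-rBx)$ and $P_C(x-sBx)$ in place of the resolvents.*

*Proof.* Part (a) follows from $y=J_1^F(y+(x-y)/r)$. For (b), put $p=x-J_r^Fx$ and $q=x-J_s^Fx$. The two defining inequalities and (A2) give $\langle p-q,p/r-q/s\rangle\le0$. Hence $(\|p\|-\|q\|)(\|p\|/r-\|q\|/s)\le0$, which implies (b). For the last assertion, fix $x$ and take $F(v,w)=\langle Bx,w-v\rangle$. □

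**Lemma 2.3.** [3] *Let $T:H\to H$ be nonexpansive. Then $F(T)$ is closed and convex, and $I-T$ is $\frac12$-inverse-strongly monotone. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.4.** [16] *If $t_n\ge0$, $l_n\in(0,1)$, $\sum l_n=\infty$ and $t_{n+1}\le(1-l_n)t_n+o(l_n)$, then $t_n\to0$.*

**Lemma 2.5.** (Kirszbraun–Valentine) *Let $H_1,H_2$ be Hilbert spaces and let $K\subset H_2$ be nonempty, closed and convex. Every $1$-Lipschitz mapping from a subset of $H_1$ into $K$ extends to a $1$-Lipschitz mapping from $H_1$ into $K$.*

This is the classical extension theorem, followed by the projection onto $K$.

From now on $\Theta\ne\emptyset$. Put $m=N+2$, $\sigma=1-\alpha$ and
$$T_i=J_1^{F_i}\ \ (i\le N),\qquad T_{N+1}=SP_C,\qquad T_{N+2}=P_C(I-\xi B)P_C,\qquad g=fSP_C.$$
The $T_i$ are nonexpansive on $H$, and their common fixed point set is $\Theta$. Thus $\Theta$ is closed and convex, and the contraction $P_\Theta f$ has a unique fixed point $z$. The mapping $g$ is an $\alpha$-contraction on $H$ with $g(z)=f(z)$. Set
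$$\rho(x)=\max_{i\le m}\|x-T_ix\|,\qquad d(x)=\operatorname{dist}(x,\Theta),\qquad \ell(x)=\sigma^{-1}\langle f(z)-z,x-z\rangle.$$
Given a starting point $x_1$, fix $R>0$ with
$$\|x_1-z\|\le R,\qquad\|f(z)-z\|\le\sigma R.\tag{2.1}$$
Then $g$ maps the ball $\|x-z\|\le R$ into itself. The function $\ell$ is $R$-Lipschitz and nonpositive on $\Theta$, so
$$\ell(x)\le R\,d(x),\quad\forall x\in H.\tag{2.2}$$

**Definition 2.6.** A *modulus* is a function $\psi$ on $[0,R]$ such that $\psi(0)=0$ and $\psi(t)/t$ is nondecreasing on $(0,R]$, with values in $(0,1/40]$. The problem is *$\psi$-regular* if
$$\rho(x)\ge\psi(d(x))\quad\text{whenever }\|x-z\|\le R.$$
For $0<\delta\le R$ we put
$$\Lambda(\delta)=\frac{\delta}{\psi(\delta^2/R)}.$$

This is a form of the modulus of regularity of Kohlenbach, López-Acedo and Nicolae [8]. The bound $1/40$ is a normalization, which can be achieved by multiplying $\psi$ by a constant. A Hölder error bound with exponent $\theta$ corresponds to a multiple of $t^{1/\theta}$.

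In finite dimension every problem has a modulus. Indeed, $\omega(t)=\inf\{\rho(x):\|x-z\|\le R,\ d(x)\ge t\}$ is positive for $t>0$ by compactness, and we may take $\psi(t)=\frac t{40}\min\{1,\omega(t)/R\}$.

## 3 Main Results

Both convergence theorems depend on the following estimate.

**Lemma 3.1.** *For each $\delta\in(0,R]$ there is $L\ge R/\delta$ such that*
$$\ell(x)\le\delta^2+\delta L\rho(x)\quad\text{whenever }\|x-z\|\le R.\tag{3.1}$$
*If the problem is $\psi$-regular, one may take $L=\Lambda(\delta)$.*

*Proof.* If no $L$ works, there are points $y_n$ in the ball with $\ell(y_n)>\delta^2+n\rho(y_n)$. Then $\rho(y_n)\le R^2/n$. By Lemma 2.3, a weak cluster point $y$ lies in $\Theta$. But $\ell(y)\ge\delta^2$, contrary to (2.2).

In the regular case, $\Lambda(\delta)\ge40R/\delta$. Put $\tau=\delta^2/R$. If $d(x)\le\tau$, then $Rd(x)\le\delta^2$. Otherwise $\rho(x)\ge d(x)\psi(\tau)/\tau$, that is, $Rd(x)\le\delta\Lambda(\delta)\rho(x)$. Now apply (2.2). □

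**Theorem 3.2.** *Let $F_1,\dots,F_N$ satisfy (A1)–(A4), let $S,B,f$ be as in Section 1, and let $\Theta\neq\emptyset$. Let $\{x_n\}$ be generated by (1.2). Assume that, for some $\varepsilon\in(0,\frac12)$,*

*(C1) $\alpha_n+\beta_n+\gamma_n=1$ and $\alpha_n,\beta_n\ge\varepsilon$;*

*(C2) $r_{i,n}\ge\varepsilon$ and $\varepsilon\le\lambda_n/\xi\le2-\varepsilon$;*

*(C3) $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.*

*Then $x_n\to z$ and $u_n^{(i)}\to z$ strongly. Suppose in addition that the problem is $\psi$-regular and that $1/(\sigma n)\le\gamma_n\le b/n$ for $n\ge n_0$. Then*
$$\|x_n-z\|^2\le\delta^2\Big(1+\frac{K\Lambda(\delta)^2}{n}\Big),\quad\forall n\ge1,\ \delta\in(0,R],\tag{3.2}$$
*where $K$ depends only on $N,\varepsilon,b,n_0$.*

*Proof.* Fix $\delta$ and $L$ as in Lemma 3.1. For a given $n$, write
$$y=Su_n^{(N)},\qquad v=P_C(y-\lambda_nBy),\qquad w=\frac{\alpha_nv+\beta_nx_n}{1-\gamma_n},$$
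so that $x_{n+1}=(1-\gamma_n)w+\gamma_ng(x_n)$. Let $E$ be the largest of the numbers $\|y-v\|$, $\|v-x_n\|$ and $\|u_n^{(i)}-u_n^{(i-1)}\|$, $1\le i\le N$.

**Step 1.** We show that, with $K_1=2N+4+1/\varepsilon$,
$$\|w-z\|^2\le\|x_n-z\|^2-\tfrac{\varepsilon^2}4E^2,\qquad\rho(x_n)\le K_1E.\tag{3.3}$$

By Lemma 2.1 and the nonexpansiveness of $S$,
$$\|y-z\|^2\le\|x_n-z\|^2-\sum_i\|u_n^{(i)}-u_n^{(i-1)}\|^2.$$
Put $q=\lambda_n(By-Bz)$. Since $z=P_C(z-\lambda_nBz)$, $P_C$ is firmly nonexpansive and $2\xi/\lambda_n-1\ge\varepsilon/2$, we have
$$\begin{aligned}\|v-z\|^2&\le\|y-z-q\|^2-\|y-v-q\|^2\\&\le\|y-z\|^2-\tfrac\varepsilon2\|q\|^2-\|y-v-q\|^2\le\|y-z\|^2-\tfrac\varepsilon4\|y-v\|^2.\end{aligned}$$
Also $w=\mu v+(1-\mu)x_n$ with $\mu,1-\mu\ge\varepsilon$, and
$$\|w-z\|^2=\mu\|v-z\|^2+(1-\mu)\|x_n-z\|^2-\mu(1-\mu)\|v-x_n\|^2.$$
Together these give the first inequality in (3.3).

For the second, note that $\|x_n-u_n^{(i)}\|\le NE$ and $\|x_n-y\|\le2E$. Thus $\|x_n-Sx_n\|\le(N+2)E$. Lemma 2.2(b) bounds both $\|u_n^{(i-1)}-T_iu_n^{(i-1)}\|$ for $i\le N$ and $\|y-T_{N+2}y\|$ by $E/\varepsilon$. Since each $I-T_i$ is $2$-Lipschitz, the second inequality follows.

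**Step 2.** We derive a recursion for $\|x_n-z\|^2$.

By (2.1), (3.3) and induction, $\|x_n-z\|\le R$ and $\|g(x_n)-z\|\le R$. From $\|w-x_n\|\le E$, $R\le\delta L$ and (3.1),
$$\langle g(x_n)-z,w-z\rangle\le\alpha\|x_n-z\|^2+\sigma\ell(w)\le\alpha\|x_n-z\|^2+\sigma\delta^2+(K_1+1)\delta LE.$$
The last expression is nonnegative. Expanding $\|x_{n+1}-z\|^2$ and using $1-\gamma_n\ge2\varepsilon$, we obtain
$$\begin{aligned}\|x_{n+1}-z\|^2&\le(1-\gamma_n)^2\|x_n-z\|^2-\varepsilon^4E^2+\gamma_n^2R^2\\&\quad+2\gamma_n\big(\alpha\|x_n-z\|^2+\sigma\delta^2+(K_1+1)\delta LE\big)\\&\le(1-2\sigma\gamma_n)\|x_n-z\|^2+2\sigma\gamma_n\delta^2+K_2\gamma_n^2\delta^2L^2,\end{aligned}$$
where $K_2=2+(K_1+1)^2/\varepsilon^4$.

**Step 3.** We prove convergence and (3.2).

Put $t_n=\max\{\|x_n-z\|^2-\delta^2,0\}$. Whenever $2\sigma\gamma_n\le1$,
$$t_{n+1}\le(1-2\sigma\gamma_n)t_n+K_2\gamma_n^2\delta^2L^2.$$
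By Lemma 2.4, $t_n\to0$. As $\delta$ is arbitrary, $x_n\to z$. Moreover $\|u_n^{(i)}-z\|\le\|x_n-z\|$.

For the rate, take $L=\Lambda(\delta)$ and enlarge $n_0$ so that $n_0\ge2b$. Put $A=\max\{n_0,K_2b^2\}\delta^2L^2$. For $n\le n_0$ we have $t_n\le R^2\le A/n$. If $n\ge n_0$ and $t_n\le A/n$, then
$$t_{n+1}\le\Big(1-\frac2n\Big)\frac An+\frac A{n^2}\le\frac A{n+1}.$$
This proves (3.2). □

The faster scheme uses an explicit substitute for the resolvent of $I-T$. Let $T:H\to H$ be nonexpansive, let $r\ge1$ be an integer and let $w,s\in H$. Define
$$v_0=s,\qquad v_j=\frac{w+rTv_{j-1}}{1+r}\ \ (1\le j\le r),\qquad\mathcal A_r^T(w,s)=\Big(\frac1r\sum_{j=1}^rv_j,\ v_r\Big).$$
Below, $\Delta$ denotes the difference between the values of a quantity for two inputs.

**Lemma 3.3.** *Let $(y,s^+)=\mathcal A_r^T(w,s)$. Then*
$$\|\Delta y\|^2+\|\Delta w-\Delta y\|^2+\|\Delta s^+\|^2\le\|\Delta w\|^2+\|\Delta s\|^2,\tag{3.4}$$
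$$\|\Delta s^+\|^2\le\|\Delta w\|^2+\tfrac12\|\Delta s\|^2.\tag{3.5}$$
*If $s^+=s$, then $y=s$ and $w-y=r(y-Ty)$.*

*Proof.* Take the inner product of $(1+r)\Delta v_j-\Delta w=r\Delta(Tv_{j-1})$ with $\Delta v_j$. The right side is at most $\frac r2(\|\Delta v_{j-1}\|^2+\|\Delta v_j\|^2)$, so
$$\tfrac r2\big(\|\Delta v_j\|^2-\|\Delta v_{j-1}\|^2\big)\le\langle\Delta w,\Delta v_j\rangle-\|\Delta v_j\|^2.$$
Averaging over $j$ and using the convexity of $\|\cdot\|^2$ gives $\|\Delta s^+\|^2-\|\Delta s\|^2\le2\langle\Delta w-\Delta y,\Delta y\rangle$. This is (3.4).

Next, $\|\Delta v_j\|^2\le\frac1{1+r}\|\Delta w\|^2+\frac r{1+r}\|\Delta v_{j-1}\|^2$ and $(\frac r{1+r})^r\le\frac12$, which gives (3.5). Finally, a periodic point of the contraction $v\mapsto(w+rTv)/(1+r)$ is its fixed point. □

Let $M=\lceil12/\sigma\rceil$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_k|=M2^k$. For $n\in I_k$, put $r_n=2^k$ and $\gamma_n=2^{-k}$. Then $n/(2M)\le r_n\le2n$.

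**Theorem 3.4.** *Let $F_1,\dots,F_N$ satisfy (A1)–(A4), let $S,B,f$ be as in Section 1, and let $\Theta\neq\emptyset$. Start from $x_1\in C$, $p_1^{(i)}=0$ and $s_1^{(i)}=x_1$. With $r_n,\gamma_n$ as above, define*
$$\begin{cases}w_n^{(i)}=(1-\gamma_n)\big(x_n+p_n^{(i)}\big)+\gamma_nf(SP_Cx_n),&i=1,\dots,m,\\ y_n^{(i)}=J_{r_n}^{F_i}w_n^{(i)},&i=1,\dots,N,\\ \big(y_n^{(i)},s_{n+1}^{(i)}\big)=\mathcal A_{r_n}^{T_i}\big(w_n^{(i)},s_n^{(i)}\big),&i=N+1,N+2,\\ x_{n+1}=\frac1m\sum_{i=1}^my_n^{(i)},\\ p_{n+1}^{(i)}=(1-\gamma_n)p_n^{(i)}+x_{n+1}-y_n^{(i)},&i=1,\dots,m.\end{cases}\tag{3.6}$$
*Then $x_n\to z$ and $y_n^{(i)}\to z$ strongly. If the problem is $\psi$-regular, then*
$$\|x_n-z\|\le\delta\Big(14+208M\sqrt m\,\frac{\Lambda(\delta)}n\Big),\quad\forall n\ge1,\ \delta\in(0,R].\tag{3.7}$$
*The first $n$ iterations use $n$ resolvents of each $F_i$ and at most $3n^2$ evaluations of each of $S$ and $B$.*

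*Proof.* The count follows from $r_j\le2j$. Fix $\delta$ and $L$ as in Lemma 3.1.

For each of the tuples $p,w,y,s$, let the squared norm be $1/m$ times the sum of the squared norms of its entries. The states $W_n=(x_n,p_n,s_n)$ lie in the Hilbert space
$$X=\Big\{(x,p,s)\in H\times H^m\times H^2:\sum_ip^{(i)}=0\Big\},\qquad\|W\|^2=\|x\|^2+\|p\|^2+\|s\|^2.$$
For $n\in I_k$, (3.6) has the form $W_{n+1}=\Phi_kW_n$ with $\Phi_k:X\to X$. Put $Z=(z,0,(z,z))$, $\gamma=2^{-k}$ and $\eta=\sigma\gamma\le\frac12$.

**Step 1.** We show that $\Phi_k$ is a contraction for the norm given by $\|W\|_\eta^2=\|W\|^2+\eta\|s\|^2$.

Write $\Phi_kW=(x^+,p^+,s^+)$. Since $p$ has mean zero,
$$\|\Delta w\|^2=\|(1-\gamma)\Delta x+\gamma\Delta g(x)\|^2+(1-\gamma)^2\|\Delta p\|^2\le(1-\eta)^2\big(\|\Delta x\|^2+\|\Delta p\|^2\big).$$
The point $x^+$ is the mean of $y$, and $p^+$ is $w-y$ minus its mean. Hence $\|\Delta x^+\|\le\|\Delta y\|$ and $\|\Delta p^+\|\le\|\Delta w-\Delta y\|$. Lemma 2.1 and (3.4) now give $\|\Delta\Phi_kW\|^2\le\|\Delta w\|^2+\|\Delta s\|^2$. Adding $\eta$ times (3.5), we get
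$$\|\Delta\Phi_kW\|_\eta^2\le(1+\eta)\|\Delta w\|^2+\big(1+\tfrac\eta2\big)\|\Delta s\|^2\le\big(1-\tfrac\eta3\big)\|\Delta W\|_\eta^2.$$
So $\Phi_k$ has a fixed point $W_k^*$, and
$$\|\Phi_k^jW-W_k^*\|^2\le\tfrac32e^{-\eta j/3}\|W-W_k^*\|^2,\quad\forall j\ge0.\tag{3.8}$$

**Step 2.** We show that
$$D_k:=\|W_k^*-Z\|\le2\delta+8\sqrt m\,2^{-k}\delta L.\tag{3.9}$$

Let $W_k^*=(x,p,s)$, with associated tuples $w,y$. The fixed point equations give
$$y^{(i)}=x-\gamma p^{(i)},\qquad w^{(i)}-y^{(i)}=p^{(i)}+\gamma(g(x)-x).$$
For every $i$ we also have
$$\langle w^{(i)}-y^{(i)},y^{(i)}-z\rangle\ge0,\qquad\|y^{(i)}-T_iy^{(i)}\|\le\gamma\|w^{(i)}-y^{(i)}\|.\tag{3.10}$$
For $i\le N$ this follows from Lemmas 2.1 and 2.2(a). For $i>N$ it follows from the last part of Lemma 3.3, which also gives $s^{(i)}=y^{(i)}$.

Averaging the first inequality in (3.10) over $i$ yields
$$\|p\|^2\le\langle g(x)-x,x-z\rangle\le\sigma\big(\ell(x)-\|x-z\|^2\big).$$
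Thus $h=(\|x-z\|^2+\|p\|^2)^{1/2}$ satisfies $h^2\le\ell(x)\le Rh$. In particular, $\|x-z\|\le R$ and $\|g(x)-x\|\le2R$. The second inequality in (3.10) gives
$$\rho(x)\le\max_i\big(2\|x-y^{(i)}\|+\gamma\|w^{(i)}-y^{(i)}\|\big)\le3\sqrt m\,\gamma h+2\gamma^2R.$$
Put $a=\gamma\delta L$. By (3.1) and $R\le\delta L$,
$$h^2\le\delta^2+3\sqrt m\,ah+2a^2,$$
and hence $h\le\delta+4\sqrt m\,a$. Finally, $D_k^2\le h^2+\frac1m\sum_i\|y^{(i)}-z\|^2\le2h^2$. This proves (3.9).

**Step 3.** We pass from one block to the next.

Let $E_k=\|W_{\min I_k}-Z\|$. Since $\eta|I_k|\ge12$ and $\frac32e^{-4}<\frac1{16}$, (3.8) gives
$$E_{k+1}\le D_k+\tfrac14(E_k+D_k).$$
Also $E_1\le2R\le2\delta L$. By (3.9) and induction, $E_k\le4\delta+40\sqrt m\,2^{-k}\delta L$. For $n\in I_k$, a second use of (3.8) gives
$$\|W_n-Z\|\le D_k+2(E_k+D_k)\le14\delta+104\sqrt m\,2^{-k}\delta L\le14\delta+208M\sqrt m\,\frac{\delta L}n.$$
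With $L=\Lambda(\delta)$ this is (3.7). In general it shows that $\limsup\|W_n-Z\|\le14\delta$ for every $\delta$, so $W_n\to Z$. The last line of (3.6) then gives $y_n^{(i)}\to z$. □

We turn to the lower bounds.

**Definition 3.5.** Let $H$ be infinite-dimensional. Fix $N$, $\xi$, $R$, a modulus $\psi$ and a unit vector $e_0$. Let $\mathcal P$ be the class of $\psi$-regular problems with $C=H$, $f\equiv x_1=Re_0$ and $0\in\Theta$. These problems satisfy (2.1) with $\alpha=0$.

A *deterministic method* knows the fixed data and may ask for values $J_r^{F_i}w$, $Sw$ and $Bw$, with any $i$, $r>0$ and $w\in H$. Each call, the decision to stop and the output $\hat x$ are arbitrary functions of the earlier answers.

**Theorem 3.6.** *Let $0<\delta\le R$ and $\Lambda=\Lambda(\delta)$. Suppose that a deterministic method stops with $\|\hat x-z\|<\delta/4$ on every problem in $\mathcal P$. Then each of the following holds for at least one problem in $\mathcal P$:*

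*(i) provided $N\ge2$, the method calls more than $\Lambda/20$ resolvents;*

*(ii) it evaluates $S$ more than $\Lambda^2/200$ times;*

*(iii) it evaluates $B$ more than $\Lambda^2/200$ times;*

*(iv) the parameters $r$ of its resolvent calls satisfy $\sum(1+2r)>\Lambda^2/200$.*

*Proof.* Put
$$t=\frac{\delta^2}{2R},\qquad\kappa=\frac{2t}{\psi(2t)}=\frac{\delta\Lambda}R\ge40.$$

**Step 1.** We describe the geometry common to all four cases.

Let $e_0,\dots,e_{n+1}$ be orthonormal. Let $a_1,\dots,a_n>0$ satisfy $\sum_{j\le n}a_j^2\le\delta^2/16$, and let $a_{n+1}=\delta/4$. Put
$$q_0=0,\qquad q_j=a_1e_1+\dots+a_je_j,\qquad\bar q_j=q_j+te_0.$$
Suppose that $\Theta$ contains $0$ and $\bar q_{n+1}$, and that every $v\in\Theta$ has the form
$$v=\sum_{j=0}^{n+1}\pi_jq_j+\zeta e_0,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1,\quad\zeta\le\frac t2(1+\pi_{n+1}).\tag{3.11}$$
Since $\|q_{n+1}\|^2\le\delta^2/8\le t(R-t)/2$, such a point satisfies
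$$\langle Re_0-\bar q_{n+1},v-\bar q_{n+1}\rangle\le(1-\pi_{n+1})\Big(\|q_{n+1}\|^2-\frac{t(R-t)}2\Big)\le0.$$
Hence $z=\bar q_{n+1}$, and every point orthogonal to $e_{n+1}$ is at distance at least $\delta/4$ from $z$.

The problem is $\psi$-regular if
$$d(v)\le\min\{\kappa\rho(v),\ 4\rho(v)+t\},\quad\forall v\in H.\tag{3.12}$$
Indeed, if $d(v)\le2t$, then $\psi(d(v))\le d(v)/\kappa\le\rho(v)$. If $2t<d(v)\le R$, then $d(v)\le8\rho(v)$, so $\psi(d(v))\le d(v)/40\le\rho(v)$.

In each case some calls will be *counted*, and the operators answering the other calls will be fixed in advance. We answer counted calls as long as the bound in the theorem is not exceeded. We do so in such a way that, at any moment, the answers can be completed to a problem satisfying the conditions of this step, with $e_{n+1}$ orthogonal to any prescribed vector.

This suffices. If the method never exceeds the bound, it makes finitely many counted calls. Its whole run is then its run on a completed problem, so it stops. Completing with $e_{n+1}\perp\hat x$ contradicts the assumed accuracy. Hence the method asks for a call that exceeds the bound, and it does the same on the problem completed just before that call.

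**Step 2.** We prove (i).

Take $n=\lfloor\Lambda/20\rfloor\ge2$ and $a_j=\delta/(4\sqrt n)$ for $j\le n$. For $i=1,2$, let
$$A_i=\{0\le j\le n:j\equiv i\bmod2\}\cup\{n+1\},\qquad C_i=\operatorname{conv}\big(\{q_0,\dots,q_{n+1}\}\cup\{\bar q_j:j\in A_i\}\big),$$
$$F_i(v,w)=\tfrac12\operatorname{dist}(w,C_i)^2-\tfrac12\operatorname{dist}(v,C_i)^2.$$
Let the other bifunctions and $B$ be zero, and let $S=I$. Then
$$J_r^{F_i}=\frac{I+rP_{C_i}}{1+r},\qquad\Theta=C_1\cap C_2,\qquad\operatorname{dist}(v,C_i)\le2\rho(v).$$

The set $C_i$ consists of the points $v=\sum\pi_jq_j+\zeta e_0$, with $\pi$ a probability vector, such that $0\le\zeta\le t\varphi_i(v)$, where $\varphi_i(v)=\sum_{j\in A_i}\pi_j$. Both sets contain $0$ and $\bar q_{n+1}$. Since $\varphi_1+\varphi_2=1+\pi_{n+1}$, (3.11) holds.

We have $\langle v,e_j\rangle=a_j\sum_{l\ge j}\pi_l$ for $j\ge1$. So $\varphi_i$ is a constant plus a combination of the numbers $\langle v,e_j\rangle/a_j$ with coefficients in $\{-1,0,1\}$. Its Lipschitz constant is therefore at most $4\sqrt{n(n+1)}/\delta\le6n/\delta$.

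Given $v\in H$, put $v'=P_{C_1}v$ and $v''=P_{C_2}v$. Then $\|v-v'\|\le2\rho(v)$ and $\|v'-v''\|\le4\rho(v)$. We reach $\Theta$ from $v'$ by lowering its $e_0$-coordinate by
$$\max\{\langle v',e_0\rangle-t\varphi_2(v'),\,0\}.$$
This amount is at most $t$. It is also at most $(1+3n\delta/R)\|v'-v''\|$, because $\langle v'',e_0\rangle\le t\varphi_2(v'')$. Thus $d(v)\le2\rho(v)+t$ and
$$d(v)\le(6+12n\delta/R)\rho(v)\le(6+\tfrac35\kappa)\rho(v)\le\kappa\rho(v).$$
This proves (3.12).

It remains to choose the vectors $e_j$. Suppose that $1\le k\le n$ and $w\perp e_k,\dots,e_{n+1}$. Choose $k'\in\{k-1,k\}\cap A_i$. The orthogonal projection that deletes the coordinates $e_{k'+1},\dots,e_{n+1}$ fixes $w$. It sends every listed generator of $C_i$ to a generator of $C_i$ with index at most $k$. Hence $P_{C_i}w$ is the projection of $w$ onto the convex hull of the generators with index at most $k$, and it depends only on $w,e_0,\dots,e_k$.

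Count the resolvent calls for $F_1$ and $F_2$. At the $k$-th such call, choose $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to the first $k$ counted query points, and answer using the projection just described. To complete the problem, choose the remaining $e_j$ orthogonal to all counted query points and to the prescribed vector. All answers remain correct, and (i) follows.

**Step 3.** We construct the answers for (ii)–(iv).

Fix a unit vector $e_*\perp e_0$, and let $\Pi$ be the orthogonal projection onto $e_*^\perp$. We shall build a nonexpansive mapping $U:H\to H$ and use the following problems, in which all unspecified bifunctions are zero:

- for (ii), $S=U$ and $B=(I-\Pi)/(2\xi)$;
- for (iii), $S=\Pi$ and $B=(I-U)/(2\xi)$;
- for (iv), $S=\Pi$, $B=0$ and $F_1(v,w)=\langle v-Uv,w-v\rangle$.

These data are admissible by Lemma 2.3. We count the calls that involve $U$. Each is answered by giving, for some $w\in H$ and $r\ge0$, the points $y$ and $Uy$ with
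$$(1+r)y=w+rUy.\tag{3.13}$$
Here $r=0$ in cases (ii) and (iii). Give this call the cost $1+2r$, and allow a total cost of at most $Q=\Lambda^2/200$. Put
$$a=\frac{\delta}{4\sqrt Q},\qquad\nu=\frac{a^2}{a^2+t^2},\qquad|y|_0^2=\|y\|^2-\nu\langle y,e_0\rangle^2.$$
Then $a^2=\nu t^2/(1-\nu)$ and $1/\nu=1+\kappa^2/50$. In particular $\nu<1/5$, so $|\cdot|_0$ is an equivalent Hilbert norm, and $\nu^{-1/2}\le\kappa/6$.

If the $k$-th counted call has parameter $r$, set $a_k=a\sqrt{1+2r}$. The bound on the total cost ensures $\sum a_k^2\le\delta^2/16$. Define
$$K_k=\operatorname{conv}\{q_j,\bar q_j:j\le k\},\qquad G_k(y,v)=\|v-\bar q_k\|^2-\|y-\bar q_k\|^2+\nu\langle y,e_0\rangle^2.$$
Call two pairs $(y,v)$ and $(y',v')$ *compatible* if $\|v-v'\|\le|y-y'|_0$.

After $k$ counted calls we keep a finite list of mutually compatible pairs. The list contains $(q_j,q_j)$ for all $j\le k$, and each of its pairs satisfies
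$$v\in K_k,\qquad G_k(y,v)\le0.\tag{3.14}$$
For $k=0$, the list consists of $(0,0)$.

Let $(w,r)$ be the $k$-th counted call. Choose $e_k$ orthogonal to $w,e_*,e_0,\dots,e_{k-1}$ and to all points in the list. For all $y,v\in H$,
$$G_k(y,v)=G_{k-1}(y,v)-2a_k\langle v-y,e_k\rangle,\tag{3.15}$$
so the old pairs satisfy (3.14) with index $k$.

Add $(q_k,q_k)$ to the list. It satisfies (3.14). It is compatible with the old pairs, because passing from $q_{k-1}$ to $q_k$ increases both squared distances by $a_k^2$.

Now put $c=a_kr/(1+2r)$ and $c'=a_k-c$, so that $c'^2-c^2=a^2$. Consider the auxiliary pair
$$\tilde y=q_{k-1}+\frac t{1-\nu}e_0+ce_k,\qquad\tilde v=\bar q_{k-1}+c'e_k\in K_k.$$
Expanding the squares gives, for all $y,v\in H$,
$$\|v-\tilde v\|^2-|y-\tilde y|_0^2=G_{k-1}(y,v)-2\langle c'v-cy,e_k\rangle.\tag{3.16}$$
The right side is nonpositive for the old pairs. For $(q_k,q_k)$ it equals $-2(c'-c)a_k\le0$. So the auxiliary pair is compatible with the whole list.

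By Lemma 2.5, there is a $1$-Lipschitz mapping $\tilde T:(H,|\cdot|_0)\to(K_k,\|\cdot\|)$ whose graph contains the list and $(\tilde y,\tilde v)$. Since $K_k\perp e_*$, the mapping
$$\tilde U=\tilde T+\sqrt\nu\,\langle\cdot,e_0\rangle e_*$$
is nonexpansive for the original norm. By the contraction principle, (3.13) with $\tilde U$ in place of $U$ has a solution $y$. Answer with $y$ and $\tilde Uy$, and put $v=\tilde Ty$.

The $e_k$-component of (3.13) reads $c'\langle y,e_k\rangle=c\langle v,e_k\rangle$. Hence $\langle c'v-cy,e_k\rangle=a_k\langle v-y,e_k\rangle$. By (3.15) and (3.16),
$$G_k(y,v)=\|v-\tilde v\|^2-|y-\tilde y|_0^2\le0.$$
Add $(y,v)$ to the list and discard the auxiliary pair. This finishes the induction.

**Step 4.** We complete the answers of Step 3 to a problem in $\mathcal P$.

Suppose that $n$ counted calls have been answered. Choose $e_{n+1}$ orthogonal to $e_*,e_0,\dots,e_n$, to all points in the list and to the prescribed vector. Put
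$$\varphi(y)=\langle y,e_0\rangle-\frac{4t}\delta\langle y,e_{n+1}\rangle,\qquad|y|^2=\|y\|^2-\nu\varphi(y)^2.$$
Since $\|\varphi\|^2\le5<1/\nu$, this is an equivalent Hilbert norm. It agrees with $|\cdot|_0$ on $e_{n+1}^\perp$. As $\varphi(\bar q_{n+1})=0$, every listed pair satisfies
$$\|v-\bar q_{n+1}\|^2-|y-\bar q_{n+1}|^2=G_n(y,v)\le0.$$

Let $K=\operatorname{conv}(K_n\cup\{\bar q_{n+1}\})$. Lemma 2.5 gives a $1$-Lipschitz mapping $T:(H,|\cdot|)\to(K,\|\cdot\|)$ which fixes $\bar q_{n+1}$ and whose graph contains the list. Define
$$Uy=Ty+\sqrt\nu\,\varphi(y)e_*.$$
Then $U$ is nonexpansive and reproduces all the answers. It fixes the generators of
$$D=\operatorname{conv}\{q_0,\dots,q_n,\bar q_{n+1}\},$$
and hence all of $D$. So does $\Pi$, and therefore $D\subset\Theta$.

Write a point $v\in K$ as a convex combination of the generators, with total weight $\mu$ on $\bar q_0,\dots,\bar q_n$. Then $\varphi(v)=\mu t$ and $v-\mu te_0\in D$. Thus
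$$\operatorname{dist}(v,D)\le\varphi(v)\le t,\quad\forall v\in K.\tag{3.17}$$

For $v\in H$, put $\rho'=\|v-Uv\|+\|v-\Pi v\|$. In cases (ii) and (iii), $\rho'\le3\rho(v)$. In case (iv), the point $y=T_1v$ satisfies $y-Uy=v-y$, so $\|v-Uv\|\le3\|v-y\|$. Hence $\rho'\le4\rho(v)$ in all cases.

Since $Tv=\Pi Uv$ and $\sqrt\nu\,\varphi(v)=\langle Uv,e_*\rangle$, we have $\|v-Tv\|\le\rho'$ and $|\varphi(v)|\le\nu^{-1/2}\rho'$. Applying (3.17) to $Tv$ gives
$$\operatorname{dist}(v,D)\le\rho'+\varphi(Tv)\le\rho'+\min\big\{t,(\sqrt5+\nu^{-1/2})\rho'\big\}.$$
The right side is at most $4\rho(v)+t$. It is also at most $(13+\frac23\kappa)\rho(v)\le\kappa\rho(v)$. In particular, $\Theta=D$. So (3.11) and (3.12) hold, and (ii)–(iv) follow from Step 1. □

**Corollary 3.7.** *Let $0<\theta\le1$, $c\ge40$ and $\psi(t)=\frac Rc(t/R)^{1/\theta}$. On every $\psi$-regular problem, scheme (3.6) satisfies*
$$\|x_n-z\|=O\big(n^{-\theta/(2-\theta)}\big),$$
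*and scheme (1.2), with parameters as required for (3.2), satisfies $\|x_n-z\|=O(n^{-\theta/(4-2\theta)})$.*

*For fixed $N\ge2$ and $n\to\infty$, the least worst-case error of a deterministic method on $\mathcal P$ has exact order*

- *$n^{-\theta/(2-\theta)}$, if at most $n$ resolvent calls are allowed;*
- *$n^{-\theta/(4-2\theta)}$, if at most $n$ evaluations of $S$, or at most $n$ evaluations of $B$, are allowed;*
- *$n^{-\theta/(4-2\theta)}$, if at most $n$ resolvent calls are allowed and their parameters have a fixed upper bound.*

*Proof.* Here $\Lambda(\delta)=c(R/\delta)^{(2-\theta)/\theta}$. For the upper bounds, choose $\delta$ with $\Lambda(\delta)=n$ in (3.7), and with $\Lambda(\delta)^2=n$ in (3.2). Note that (1.2) may be run with a constant resolvent parameter. For the lower bounds, apply Theorem 3.6 with $\Lambda(\delta)=20n$, with $\Lambda(\delta)^2=200n$, and with $\Lambda(\delta)^2=200(1+2\bar r)n$, where $\bar r$ bounds the parameters. □

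**Remark 3.8.** Scheme (1.2) evaluates $B$ once per iteration. By Theorem 3.6(iii), it needs order $\Lambda^2$ iterations in the worst case, and hence order $\Lambda^2$ equilibrium subproblems, whatever its parameters. So the gain in Theorem 3.4 cannot be obtained by tuning (1.2). By part (iv), a method with $O(\Lambda)$ resolvent calls must use parameters of order at least $\Lambda$, which is the order used by (3.6).

**Remark 3.9.** Let $C_1,\dots,C_N$ be closed convex sets with a common point. Take $C=H$, $S=I$, $B=0$, a constant $f$, and bifunctions defined from the $C_i$ as in Step 2 of the last theorem. A resolvent call is then equivalent to a projection, and $2\rho(x)=\max_i\operatorname{dist}(x,C_i)$. Thus Corollary 3.7 improves (1.3) to $O(n^{-\theta/(2-\theta)})$ for the best approximation problem of [2]. Step 2 shows that no deterministic projection method has a better dimension-independent order.

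All counts above treat an exact resolvent as one call. We do not claim that the dependence of the constants on $N$ and $\alpha$ is optimal, and the lower bounds do not cover randomized methods or a fixed finite dimension.
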